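# Superconvergence of the Transformed Unadjusted Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Transformed Unadjusted Langevin Algorithm samples a heavy-tailed density by running the Euler scheme on a light-tailed image of it. We ask which image makes the scheme most accurate. We construct a transformation, adapted to the step size $\gamma$, that lowers the total variation bias from order $\gamma$ to order $\gamma^{3/2}$ with no change to the scheme. It reaches accuracy $\epsilon$ in $\tilde O(d^{1/3}\epsilon^{-2/3})$ iterations, whereas an exact transformation to a Gaussian needs $\tilde\Omega(d^{1/2}\epsilon^{-1})$. In the usual range of step sizes, we prove that no diffeomorphism improves the exponent $2/3$, whether or not the transformed potential is convex. For isotropic targets and maps, both exponents are optimal. The best transformed densities are ill-conditioned, and ours is built from the square of a Dirichlet eigenfunction of a ball.

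## 1. Introduction

Let $\pi\propto e^{-f}$ be a probability density on $\mathbb R^d$ from which we wish to sample. If its tails are polynomial, the Langevin diffusion converges slowly. One remedy is to change variables. It was developed for Metropolis chains by Johnson and Geyer [JG12] and for Langevin algorithms by He, Balasubramanian and Erdogdu [HBE22]. A diffeomorphism $h$ of $\mathbb R^d$ defines the transformed density
$$\pi_h=(\pi\circ h)\,|\det\nabla h|\propto e^{-f_h},$$
and the Transformed Unadjusted Langevin Algorithm (TULA) is
$$y_{n+1}=y_n-\gamma\nabla f_h(y_n)+\sqrt{2\gamma}\,\xi_{n+1},\qquad x_n=h(y_n),\tag{1}$$
where the $\xi_n$ are independent standard Gaussian vectors.

In [HBE22], the map is chosen to make $\pi_h$ smooth and light-tailed. In the most favorable examples there, $\pi_h$ is Gaussian or has bounded condition number. However, a diffeomorphism can turn the target into essentially any positive density, and this choice determines the discretization bias as well as the mixing rate. We therefore ask:

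*Which density should the target be transformed into, and can this choice change the order of accuracy of the algorithm?*

Our answer, for total variation accuracy $\epsilon$, has three parts.

- There is a transformation with bias $O(\sqrt d\,\gamma^{3/2})$ whose potential is $1/5$-strongly convex. It gives complexity $\tilde O(d^{1/3}\epsilon^{-2/3})$ (Theorem 1). In fixed dimension, it tolerates smooth errors of size about $\epsilon^{1/3}$ in the transformed potential (Proposition 1).
- If $\nabla f_h$ is $L_h$-Lipschitz and $\gamma L_h\le1$, every transformation needs $\tilde\Omega(\epsilon^{-2/3})$ iterations. In the isotropic setting of [HBE22], it needs $\tilde\Omega(d^{1/3}\epsilon^{-2/3})$ (Theorem 2).
- In the isotropic setting, a transformed density with condition number $K$ needs $\tilde\Omega(\sqrt{d/K}/\epsilon)$ iterations. So the gain is available only from ill-conditioned densities. This trade-off is sharp for $d^{1/3}\lesssim K\le d^{1/3}\epsilon^{-2/3}$ (Corollary 1).

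### 1.1 Other Related Approaches

Transport-map samplers commonly aim at a Gaussian reference density; see, for example, [PM18]. The work closest to ours is that of Zhang, Marzouk and Spiliopoulos [ZMS23]. They study (1) for general maps, examine its first-order bias, and discuss the reference density through upper bounds for strongly convex potentials. They leave open how to construct maps that optimize sampling performance. Cui, Tong and Zahm [CTZ24] optimize the Poincaré constant over Riemannian metrics, a continuous-time criterion that does not involve the bias. Recent analyses of transformed heavy-tailed samplers that preserve the target exactly include [BM26, MFY26].

For the untransformed algorithm, Li, Zha and Tao [LZT22] prove a Wasserstein mixing time of $\tilde O(\sqrt d/\epsilon)$ under a third-derivative condition, and give an example on which it is tight; see also [PW26]. Our question requires a lower bound for every potential, which a worst-case example does not supply. Higher order can also be obtained by changing the integrator [LM13, AVZ14, SL19]. Here the integrator remains the Euler scheme.

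Our construction uses the description of an Euler step as a gradient step followed by heat flow [Wib18], and the heat-flow transport map of Kim and Milman [KM12]. Its analysis uses the pointwise identity behind Ni's entropy formula [Ni04]. The convexity preservation in Lemma 3 is a radial analogue of a one-dimensional result from the theory of GHS inequalities [EMN76].

### 1.2 Organization

Section 2 fixes the notation and the notion of complexity. Section 3 constructs the transformation. Section 4 states the upper and lower bounds, and Section 5 applies them to examples. The proofs are in Section 6.

## 2. Preliminaries

**Notation:** We assume $d\ge3$. The letters $c,C$ denote positive universal constants, which may change from line to line, and $C_d$ may also depend on $d$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(d/\epsilon)$. We write $\mu(\varphi)=\int\varphi\,d\mu$, $\ a\wedge b=\min\{a,b\}$ and $a_\pm=\max\{\pm a,0\}$. An isotropic function is identified with its profile in $r=|y|$, and primes denote derivatives in $r$.

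We use $\mathrm{TV}(\nu,\mu)=\sup_A|\nu(A)-\mu(A)|$ and $\mathrm{KL}(\nu|\mu)=\nu(\log(\nu/\mu))$. Both are unchanged when the same diffeomorphism is applied to the two measures (cf. [HBE22, Proposition 1]). The Poincaré constant $C_{h,\mathrm P}\in(0,\infty]$ is the best constant in $\mathrm{Var}_{\pi_h}(\varphi)\le C_{h,\mathrm P}\,\pi_h(|\nabla\varphi|^2)$. We denote the law of $x_n$ by $\nu_n$, and its stationary law by $\pi_\gamma$.

**Definition** (Iteration complexity). Let $N(h,\gamma,\epsilon)$ be the least $n\ge1$ such that
$$\mathrm{TV}(\nu_m,\pi)\le\epsilon\quad\text{for all }m\ge n\text{ and all initial laws }\nu_0\le2\pi .$$
Define $N^+(h,\gamma,\epsilon)$ in the same way, with the additional requirement $\mathrm{KL}(\nu_m|\pi)\le\epsilon$.

Restricting to warm starts strengthens the lower bounds. Our upper bounds also cover the start $y_0=0$. The additional requirement in $N^+$ is much weaker than $\mathrm{KL}\le2\epsilon^2$, the condition that yields total variation accuracy $\epsilon$ through Pinsker's inequality.

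## 3. The Transformation

### 3.1 A Warm-up Example

This subsection is motivation and is not used in the proofs. The Talay–Tubaro expansion [TT90] formally gives the stationary density of $(y_n)$ as
$$\pi_h\big(1+\gamma(V-\pi_h(V))+\cdots\big),\qquad V=\tfrac14|\nabla f_h|^2-\tfrac12\Delta f_h=\frac{\Delta\sqrt{\pi_h}}{\sqrt{\pi_h}} .$$
For the standard Gaussian, $V=|y|^2/4-d/2$, and the bias has order $\gamma\sqrt d$.

The first-order term would vanish if $\sqrt{\pi_h}$ were an eigenfunction of the Laplacian. There is no such function in $L^2(\mathbb R^d)$, but there is one on a ball. Its square vanishes quadratically at the boundary. The layer of width $\sqrt\gamma$ in which the expansion fails therefore has mass of order $\gamma^{3/2}$.

We will avoid expanding in that layer. We first choose the stationary density, and then solve for a potential that produces it exactly.

### 3.2 The Transformed Potential

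Fix a step size $\gamma$ and a width $\ell$ with
$$\sqrt\gamma\le\ell\le c_0d^{-1/6},\tag{2}$$
where $c_0\le1$ is a sufficiently small universal constant. Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\alpha$, with $\alpha=d/2-1$. Put $R_k=2j_k/\sqrt d$, and for $0\le r<R_1$ define
$$\phi(r)=\prod_{k\ge1}\Big(1-\frac{r^2}{R_k^2}\Big)\propto r^{-\alpha}J_\alpha\Big(\frac{\sqrt d\,r}2\Big),\qquad \bar v=-\frac{2\phi'}{\phi}=\sum_{k\ge1}\Big(\frac2{R_k-r}-\frac2{R_k+r}\Big).\tag{3}$$
Then $\Delta\phi=-\frac d4\phi$.

We first soften the boundary. Let $r_1=R_1-\ell$ and $\beta=\bar v''(r_1)>0$. Let $v_0$ be the $\mathcal C^2$ function that equals $\bar v$ on $[0,r_1]$ and satisfies $v_0''(r_1+z)=\beta e^{-\beta z}$ for $z\ge0$. Let $\mu_0=e^{-F_0}$ be the isotropic probability density with $F_0'=v_0$.

We then run the heat flow $\mu_t=\mu_0*\mathcal N(0,2tI_d)=e^{-F_t}$ for $0\le t\le\gamma$. Define its flow lines $\theta_t$, and the isotropic potential $f_\star$, by
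$$\partial_t\theta_t(r)=F_t'(\theta_t(r)),\qquad\theta_\gamma(r)=r,\qquad f_\star'(r)=\frac{r-\theta_0(r)}\gamma .\tag{4}$$
Finally, let $\pi_\star\propto e^{-f_\star}$. This density depends only on $d$, $\gamma$ and $\ell$.

### 3.3 Transformation Map

**Assumption A0.** The density $\pi$ is positive. It is either isotropic and continuous, or of class $\mathcal C^\infty$.

**Lemma 1.** Assume (2).

1. If $f_h=f_\star$, then $\mu_\gamma$ is the stationary law of $(y_n)$.
2. Under Assumption A0, there is a $\mathcal C^1$ diffeomorphism $h_\star$ with $\pi_{h_\star}=\pi_\star$. For isotropic $\pi$, one can take $h_\star(y)=g(|y|)y/|y|$, where $g$ matches the quantiles of the radius.

## 4. Convergence Results

### 4.1 Convergence along TULA

**Theorem 1.** Assume A0 and (2), and let $h=h_\star$. Then:

1. $\frac15I_d\preceq\nabla^2f_h\preceq(\gamma^{-1}\wedge C\ell^{-2})I_d$.
2. $\mathrm{TV}(\pi_\gamma,\pi)\le C\gamma\ell\sqrt d$ and $\mathrm{KL}(\pi_\gamma|\pi)\le C\gamma^2\sqrt d/\ell$.
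3. Suppose that both bounds in part 2 are at most $\epsilon/2$, where $\epsilon\le1$, and that $\mathbb E|y_0|^2\le10d$. The latter holds whenever $\nu_0\le2\pi$. Then $\mathrm{TV}(\nu_n,\pi)\le\epsilon$ and $\mathrm{KL}(\nu_n|\pi)\le\epsilon$ for all $n\ge C\gamma^{-1}\log(d/(\gamma\epsilon))$.

In particular, $\ell=\sqrt\gamma$ gives $\mathrm{TV}(\pi_\gamma,\pi)\le C\sqrt d\,\gamma^{3/2}$.

**Remark 1.** The same map defines $f_h$ and produces $x_n$, so the gain does not come from post-processing. It is a property of the ordinary unadjusted Langevin algorithm with target $\pi_\star$.

An exact transformation would allow direct sampling, just as an exact Gaussianizing map would. Theorem 1 should therefore be read as a statement about the reach of the method. The next result shows that the improved order survives errors much larger than the desired accuracy.

**Proposition 1.** Assume (2) with $\ell=\sqrt\gamma$. Let $f_h=f_\star+p$, where $p\in\mathcal C^5(\mathbb R^d)$ need not be isotropic and $\|\nabla^kp\|_\infty\le\tau\le1/10$ for $0\le k\le5$. Then $(y_n)$ contracts in 2-Wasserstein distance by the factor $1-\gamma/10$ at each step, and
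$$\mathrm{TV}(\pi_\gamma,\pi)\le C_d\big(\gamma^{3/2}+\tau\gamma\log(1/\gamma)\big).$$

Thus, in fixed dimension, $\tau$ of order $\epsilon^{1/3}/\log(1/\epsilon)$ is enough for complexity $\tilde O(\epsilon^{-2/3})$.

### 4.2 Lower Bounds for Arbitrary Transformations

**Assumption A1** (Gradient Lipschitz). The gradient $\nabla f_h$ is $L_h$-Lipschitz, and $\gamma L_h\le1$.

This holds in Theorem 1, and it covers the step sizes in [HBE22, Theorem 5]. We assume no convexity or dissipativity.

**Theorem 2.** Let $\epsilon\le10^{-3}$ and $\bar\epsilon=\epsilon\log(1/\epsilon)$. Let $(h,\gamma)$ satisfy Assumption A1.

(a) We have $N(h,\gamma,\epsilon)\ge c\,\bar\epsilon^{\,-2/3}$.

(b) If $f_h$ is isotropic, then
$$N(h,\gamma,\epsilon)\ge c\max\bigg\{\Big(\frac d{\gamma L_h}\Big)^{1/3}\bar\epsilon^{\,-2/3},\ \Big(\frac d{L_hC_{h,\mathrm P}}\Big)^{1/2}\bar\epsilon^{\,-1}\bigg\}.$$

(c) Without isotropy, the bound in (b) holds for $N^+(h,\gamma,\epsilon)$.

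**Corollary 1.** Assume A0 and let $\epsilon\le10^{-3}$. All infima below are over pairs $(h,\gamma)$ satisfying A1.

1. $c\,\bar\epsilon^{\,-2/3}\le\inf N\le Cd^{1/3}\epsilon^{-2/3}\log(d/\epsilon)$.
2. If $\pi$ is isotropic and $h$ ranges over isotropic maps, then $\inf N=\tilde\Theta(d^{1/3}\epsilon^{-2/3})$. For general targets and maps, $\inf N^+=\tilde\Theta(d^{1/3}\epsilon^{-2/3})$.
3. Let $Cd^{1/3}\le K\le d^{1/3}\epsilon^{-2/3}$. Under the constraint $L_hC_{h,\mathrm P}\le K$, both infima in part 2 become $\tilde\Theta(\sqrt{d/K}/\epsilon)$.

**Remark 2.** By Theorem 2(b), a fixed isotropic $\pi_h$ with finite Poincaré constant needs $\tilde\Omega(1/\epsilon)$ iterations. Among such densities, the transformation must therefore depend on the accuracy. For non-isotropic maps and total variation alone, Corollary 1 determines the exponent of $\epsilon$, but not that of $d$.

## 5. Illustrative Examples

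### 5.1 Example 1

Consider the multivariate $t$-distribution $\pi(x)\propto(1+|x|^2)^{-(d+\kappa)/2}$. For the closed-form map of [HBE22], the bound obtained there for KL accuracy $\epsilon$ is $\tilde O(e^{2d}d^{d+1}/\epsilon)$. By Corollary 1, the best isotropic map has total variation complexity $\tilde\Theta(d^{1/3}\epsilon^{-2/3})$. The constants do not depend on the degrees of freedom $\kappa>0$.

### 5.2 Example 2

In Examples 3–6 of [HBE22], the transformed potentials are isotropic and satisfy $\frac78dI_d\preceq\nabla^2f_h\preceq2dI_d$. The last one is quadratic. Theorem 2(b) shows that these transformations need $\tilde\Omega(\sqrt d/\epsilon)$ iterations. For the same targets, $h_\star$ is faster by a factor $\tilde\Omega(d^{1/6}\epsilon^{-1/3})$.

## 6. Proofs

### 6.1 Analysis of the initial density

Put $\omega=\sqrt d\,\ell^3\le c_0^3$, so that $d^{1/3}=\omega^{2/3}\ell^{-2}$. The constants $c,C$ below remain valid when $c_0$ is decreased. Define
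$$v_t=F_t',\qquad a_t=\frac{v_t}r,\qquad b_t=v_t',\qquad s_t=v_t-\frac{d-1}r,$$
$$G_t=b_t^2+(d-1)a_t^2,\qquad V_t=\tfrac14v_t^2-\tfrac12\Delta F_t,\qquad W_t=V_t+\frac d4-\frac{td}2 .$$
The eigenvalues of $\nabla^2F_t$ are $b_t$ and $a_t$, the latter with multiplicity $d-1$. So $G_t$ is its squared Hilbert–Schmidt norm. The density of $r$ under $\mu_t$ has logarithmic derivative $-s_t$. Direct computation gives
$$2V_t'=v_tb_t-(d-1)a_t'-b_t'=a_tv_t+(b_t-a_t)s_t-b_t',\tag{5}$$
$$4W_0=s_0^2-2b_0+d-\frac{(d-1)^2}{r^2},\tag{6}$$
$$d(a_0-1)^2=4W_0+2b_0-2a_0+a_0^2(d-r^2).\tag{7}$$

**Lemma 2.**

1. The functions $a_0,b_0,W_0$ are nondecreasing, $W_0\ge0$, and $\frac12\le a_0\le b_0\le C\ell^{-2}$.
2. For $k=1,2$, we have $\mu_0(W_0^k)\le C\omega\ell^{-2k}$ and $\mu_0((G_0-d)_+^k)\le C\omega\ell^{-4k}$.
3. $\mu_0(|r-\sqrt d|)\le Cd^{-1/6}$.

*Proof.* By [QW99], for $\alpha>0$,
$$\alpha+1.85\,\alpha^{1/3}<j_1<\alpha+1.86\,\alpha^{1/3}+1.04\,\alpha^{-1/3}.$$
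Since $\alpha\ge1/2$, this gives $cd^{-1/6}\le R_1-\sqrt d\le Cd^{-1/6}$. In particular, $r_1\ge\sqrt d$ for small $c_0$. We also use the elementary bound
$$d-(d-1)^2/r^2\le2+2\sqrt d\,(r-\sqrt d)_+.\tag{8}$$

*Inside the ball.* Let $\tilde\phi\propto\sqrt r\,J_\alpha(\sqrt d\,r/2)$ be positive on $(0,R_1)$, with $\int_0^{R_1}\tilde\phi^2=1$. The identity $\int_0^1xJ_\alpha(j_1x)^2dx=J_\alpha'(j_1)^2/2$ gives $\tilde\phi'(R_1)^2=d/(2R_1)\le\sqrt d/2$. Bessel's equation reads
$$\tilde\phi''=\Big(\frac{(d-1)(d-3)}{4r^2}-\frac d4\Big)\tilde\phi .$$
Thus $\tilde\phi$ is convex and increasing on an initial, possibly empty, interval, and concave afterwards. Write $\bar s=\bar v-(d-1)/r=-2\tilde\phi'/\tilde\phi$. Comparison with tangent lines yields
$$\tilde\phi(r)^2\le\tfrac12\sqrt d\,(R_1-r)^2,\qquad\bar s(r)\le\frac2{R_1-r}.\tag{9}$$

By (3), $\bar b=\bar v'$ is increasing, and $\bar s$ increases from $-\infty$ to $\infty$. The eigenvalue equation says that the right side of (6) vanishes for $\bar s,\bar b$. It also gives $\bar b(0)=1/2$. By (8), $2\bar b\le\bar s^2+Cd^{1/3}$. To the left of the zero of $\bar s$ we use the monotonicity of $\bar b$, and obtain
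$$\frac2{(R_1-r)^2}\le\bar b\le\tfrac12\bar s_+^2+Cd^{1/3}\le\frac2{(R_1-r)^2}+Cd^{1/3}.\tag{10}$$
For small $c_0$, this forces $\bar s(r_1)>0$.

*Beyond $r_1$.* Let $r=r_1+z$ with $z\ge0$. By construction, $\bar b(r_1)\le b_0\le\bar b(r_1)+1$. Hence $2\ell^{-2}\le s_0'\le C\ell^{-2}$ and $2z\ell^{-2}\le s_0\le2\ell^{-1}+Cz\ell^{-2}$.

Since $v_0$ is convex and $v_0(0)=0$, the claims about $a_0$ and $b_0$ follow. We have $W_0=0$ on $[0,r_1]$. Beyond $r_1$,
$$\big(v_0b_0-(d-1)a_0'\big)'=b_0^2+s_0b_0'+2(d-1)a_0'/r\ge0,$$
while $b_0'$ decreases. By (5), $W_0'\ge W_0'(r_1)=0$. This proves part 1.

*Moments.* By (9), $\int_0^{r_1}\tilde\phi^2\ge1-\omega/6\ge1/2$. So the density $q$ of $r$ under $\mu_0$ satisfies
$$q(r)\le\sqrt d\,(R_1-r)^2\quad(r\le r_1),\qquad q(r_1+z)\le\sqrt d\,\ell^2e^{-z^2/\ell^2}\quad(z\ge0).\tag{11}$$
By (6), (8) and $\sqrt d\le\ell^{-3}$, we have $W_0(r_1+z)\le C\ell^{-2}(1+z/\ell)^2$. Hence $\mu_0(W_0^k)\le C\omega\ell^{-2k}$ for $k=1,2,4$.

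Put $Z=W_0+b_0+d^{1/3}$. For $k=2,4$, the bounds (10) and (11) give
$$\mu_0(Z^k)\le C\sqrt d\int_\ell^\infty x^{2-2k}dx+Cd^{k/3}+C\omega\ell^{-2k}\le C\omega\ell^{-2k}.$$
For $r\ge\sqrt d$, identity (7) gives $d(a_0-1)_+^2\le CZ$. The same bound holds for $r<\sqrt d$, because $a_0$ is nondecreasing and $Z(\sqrt d)\le Cd^{1/3}$ by (10). Since $d\le Z^3$,
$$(G_0-d)_+\le b_0^2+d(a_0-1)_+^2+2d(a_0-1)_+\le Z^2+CZ+C\sqrt{dZ}\le CZ^2 .$$
This proves part 2.

Integration by parts gives $\mu_0(v_0^2)=\mu_0(\Delta F_0)=d-4\mu_0(W_0)\le d$ and $\mu_0(rv_0)=d$. By Cauchy–Schwarz, $\mu_0(r^2)\ge d$. Using (11),
$$\mu_0(|r^2-d|)\le2\mu_0((r^2-d)_+)\le Cd^{1/3},$$
which implies part 3. ∎

### 6.2 Analysis of the heat flow

Let $m_t$ be the median of $r$ under $\mu_t$.

**Lemma 3.** For $0\le t\le\gamma$:

1. The functions $a_t,b_t,V_t$ are nondecreasing, $\frac14\le a_t\le b_t\le C\ell^{-2}$, and $\mu_t(v_t^2)=\mu_t(\Delta F_t)\le d$.
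2. $\mu_t(|W_t|)\le C\omega\ell^{-2}$ and $\mu_t((W_t)_+^2)\le C\omega\ell^{-4}$.
3. $V_t'\le\sqrt{2d}$ on $[0,m_t]$, and $\mu_t(V_t')\le\sqrt d/2$.

*Proof.* Let $Y_t=Y_0+\sqrt2B_t$, where $Y_0\sim\mu_0$ and $B$ is an independent Brownian motion. Convolution preserves strong log-concavity, with the inverse constants adding [SW14]. Together with differentiation under the integral, this gives
$$\frac{I_d}{2+2t}\preceq\nabla^2F_t(Y_t)=\mathbb E[\nabla^2F_0(Y_0)\mid Y_t]-\mathrm{Cov}(\nabla F_0(Y_0)\mid Y_t).\tag{12}$$
Hence $a_t,b_t\in[1/4,C\ell^{-2}]$.

*Monotonicity.* Let $\mathcal A_k=\partial_r^2+(k/r-2v)\partial_r$, with time subscripts omitted. Differentiating $\partial_tF=\Delta F-|\nabla F|^2$ gives $(\partial_t-\mathcal A_{d-1})V=G/2$ and
$$\begin{aligned}
(\partial_t-\mathcal A_{d+1})a'+\Big(\frac{d+1}{r^2}+2b+4a\Big)a'&=0,\\
(\partial_t-\mathcal A_{d-1})b'+\Big(\frac{3(d-1)}{r^2}+6b\Big)b'&=\frac{6(d-1)}{r^2}a',\\
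(\partial_t-\mathcal A_{d-1})V'+\Big(\frac{d-1}{r^2}+2b\Big)V'&=bb'+(d-1)aa'.
\end{aligned}$$

The density $\mu_0$ is positive and has bounded continuous derivatives up to order three. So $a',b',V'$ are continuous on $[0,\gamma]\times[0,\infty)$, and they vanish at $r=0$ by symmetry. They also grow at most polynomially, uniformly in $t$. Indeed, the derivatives of $F_t$ up to order three are polynomials in conditional moments of those of $F_0$. The law of $Y_0$ given $Y_t=y$ is $\frac12$-strongly log-concave, with a mode of norm at most $|y|$.

We apply the minimum principle to the three equations in turn. In each, the initial values, the zeroth-order coefficient and the right side are nonnegative. For large $k$ and then large $\lambda$, the function $e^{\lambda t}(1+r^2)^k$ is a strict supersolution that dominates the unknown at infinity. After adding any positive multiple of it, the unknown cannot have a first zero. Letting the multiple tend to zero gives $a',b',V'\ge0$. Also $b-a=ra'\ge0$.

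*Size of $W_t$.* The equation for $V$ is equivalent to $(\partial_t-\Delta)(V_t\mu_t)=\frac12G_t\mu_t$. Both $V_t\mu_t$ and $G_t\mu_t$ are bounded and continuous, so Duhamel's formula gives
$$W_t(Y_t)=\mathbb E\Big[W_0(Y_0)+\frac12\int_0^t(G_\sigma(Y_\sigma)-d)\,d\sigma\ \Big|\ Y_t\Big].\tag{13}$$
Put $\mathcal I_t=\mu_t(v_t^2)=\mu_t(\Delta F_t)=-4\mu_t(V_t)$. Taking expectations in (13),
$$d-\mathcal I_t=4\mu_0(W_0)+2\int_0^t\mu_\sigma(G_\sigma)\,d\sigma\ge0,$$
which completes part 1.

By (12) and Jensen's inequality, $G_t(Y_t)\le\mathbb E[G_0(Y_0)\mid Y_t]$. Thus $\mu_t((G_t-d)_+^k)\le C\omega\ell^{-4k}$ for $k=1,2$. Since $t\le\ell^2\le1$ and $\ell^2d=\omega^2\ell^{-4}$, it follows that $d-\mathcal I_t\le C\omega\ell^{-4}$. Pointwise $G_t\ge2\Delta F_t-d$, so
$$\mu_t(|G_t-d|)=2\mu_t((G_t-d)_+)+d-\mu_t(G_t)\le C\omega\ell^{-4}+2(d-\mathcal I_t)\le C\omega\ell^{-4}.$$
Part 2 now follows from (13), Lemma 2, and the inequalities of Jensen and Minkowski.

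*Size of $V_t'$.* The law of $\log r$ has density $e^{-U}$ with $U'(x)=e^xv(e^x)-d$. This derivative is convex and increasing. If $x_0$ is its zero, convexity gives $U(x_0+x)\ge U(x_0-x)$ for $x\ge0$. Hence $m_t\le e^{x_0}$. On $[0,m_t]$ we therefore have $rv\le d$, and so $s\le v/d$. By (5),
$$2V'\le av+(b-a)v/d=v\,\Delta F/d .$$
Both $v^2$ and $\Delta F$ are nonnegative and nondecreasing, with mean at most $d$. They are thus at most $2d$ on $[0,m_t]$, which proves the first bound in part 3.

For the second, write (5) as $2V'=bs-b'+(d-1)a/r$. Integration by parts gives $\mu_t(bs-b')=\mu_t(s)=0$. Since $a$ is nondecreasing and $1/r$ is decreasing, Chebyshev's association inequality yields
$$2\mu_t(V')\le\mu_t(a)\,\mu_t\Big(\frac{d-1}r\Big)=\mu_t(a)\,\mu_t(v)\le\sqrt d .\qquad∎$$

### 6.3 Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The heat equation can be written as $\partial_t\mu_t+\nabla\cdot(\mu_t\nabla F_t)=0$, and $\nabla F_t$ is uniformly Lipschitz. Hence $y\mapsto\theta_t(|y|)y/|y|$ pushes $\mu_\gamma$ to $\mu_t$. By (4), the gradient step $T(y)=y-\gamma\nabla f_\star(y)$ pushes $\mu_\gamma$ to $\mu_0$. The Gaussian noise in (1) then restores $\mu_\gamma$. The stationary law is unique because the transition density is positive.

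For isotropic $\pi$, the quantile map satisfies $g'(r)=\pi_\star(r)r^{d-1}/(\pi(g(r))g(r)^{d-1})$. As $r\to0$, both $g'(r)$ and $g(r)/r$ tend to $(\pi_\star(0)/\pi(0))^{1/d}$. So $h_\star$ is a $\mathcal C^1$ diffeomorphism.

By [GS79], any two smooth positive probability densities on $\mathbb R^d$ are related by a diffeomorphism. For smooth $\pi$, we map $\pi_\star$ to a Gaussian by the quantile map and then apply this result. ∎

*Proof of Theorem 1.* By Lemma 3 and $\gamma\le\ell^2$,
$$\theta_t'(r)=\exp\Big(-\int_t^\gamma b_\sigma(\theta_\sigma(r))\,d\sigma\Big)\ge e^{-C\gamma/\ell^2}\ge c,\qquad\theta_0'(r)\le e^{-\gamma/4}.\tag{14}$$
The eigenvalues $\theta_0'(r)$ and $\theta_0(r)/r$ of $\nabla T$ therefore lie in $[e^{-C\gamma/\ell^2},e^{-\gamma/4}]$. Part 1 follows from $\nabla^2f_\star=(I_d-\nabla T)/\gamma$.

For part 2, write $\rho=\mu_\gamma$ and $m=m_\gamma$. Let $u=f_\star-F_\gamma$, with the additive constant chosen so that $u(m)=0$. Then $\pi_\star\propto\rho e^{-u}$. Along a flow line,
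$$\frac{d}{dt}v_t(\theta_t)=(\partial_tv_t+v_tv_t')(\theta_t)=-2V_t'(\theta_t).\tag{15}$$
Since $f_\star'=\gamma^{-1}\int_0^\gamma v_t(\theta_t)\,dt$, we obtain the exact formula
$$u'(r)=\frac2\gamma\int_0^\gamma t\,V_t'(\theta_t(r))\,dt .\tag{16}$$

By (14) and $V_t'\ge0$, this gives $0\le u'\le C\int_0^\gamma(W_t\circ\theta_t)'\,dt$. Integrating from $m$ and using $\theta_t(m)=m_t$,
$$u_\pm(r)\le C\int_0^\gamma\big(W_t(\theta_t(r))-W_t(m_t)\big)_\pm\,dt .$$
The value $W_t(m_t)$ is a median of $W_t$, so $|W_t(m_t)|\le2\mu_t(|W_t|)$. Lemma 3 now yields
$$\rho(|u|)\le C\gamma\omega\ell^{-2}=C\gamma\ell\sqrt d,\qquad\rho(u_+^2)\le C\gamma^2\omega\ell^{-4}=C\gamma^2\sqrt d/\ell .\tag{17}$$

We also need an exponential moment of $u_-$. By (16) and Lemma 3, $u_-\le\gamma\sqrt{2d}\,|r-m|$. For a unit vector $\mathbf e$, the function
$$M(x)=\mathbb E|x\mathbf e+\sqrt{2\gamma}\,\xi|\tag{18}$$
is 1-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E\big||Y_\gamma|-M(|Y_0|)\big|\le\sqrt{2\gamma}$. With Lemma 2, it follows that
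$$\rho(|r-m|)\le\rho(|r-M(\sqrt d)|)\le Cd^{-1/6}.$$
The law of $r$ under $\rho$ is log-concave, so Borell's lemma [Bor74] gives $\rho(e^{cd^{1/6}|r-m|})\le2$.

We have $e^{\lambda x}-1-\lambda x\le\lambda^2e^x$ for $x\ge0$ and $\lambda\in[0,1]$. Since $\gamma d^{1/3}\le c_0^2$ is small,
$$\rho(e^{u_-}-1-u_-)\le C\gamma^2d^{2/3}\le C\gamma^2\sqrt d/\ell .$$
Together with (17), this gives $\rho(e^{-u}-1+u)\le C\gamma^2\sqrt d/\ell$. Part 2 follows from $\gamma\le\ell^2$ and
$$\mathrm{KL}(\rho|\pi_\star)=\rho(u)+\log\rho(e^{-u})\le\rho(e^{-u}-1+u),$$
$$\mathrm{TV}(\rho,\pi_\star)\le\rho(|e^{-u}-1|)\le\rho(|u|)+\rho(e^{-u}-1+u).$$

For part 3, strong convexity gives $\pi_\star(|y|^2)\le5d$, which proves the claim about warm starts. Let $\rho_n$ be the law of $y_n$, and let $\mathcal W_2$ be the Wasserstein distance. Since $T$ is $e^{-\gamma/4}$-Lipschitz, synchronous coupling gives $\mathcal W_2(\rho_n,\rho)\le C\sqrt d\,e^{-n\gamma/4}$. Convexity of KL gives $\mathrm{KL}(\rho_{n+1}|\rho)\le\mathcal W_2(\rho_n,\rho)^2/(4\gamma)$. Moreover,
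$$\mathrm{KL}(\rho_n|\pi_\star)=\mathrm{KL}(\rho_n|\rho)+\mathrm{KL}(\rho|\pi_\star)+\rho_n(u)-\rho(u).$$
As $|\nabla u(y)|\le C|y|/\gamma$, the last difference is at most $C\sqrt d\,\mathcal W_2(\rho_n,\rho)/\gamma$. These bounds and Pinsker's inequality prove part 3. ∎

### 6.4 Proof of Proposition 1

The map $T-\gamma\nabla p$ is $(1-\gamma/10)$-Lipschitz, which gives the contraction. Let $P_p$ be the perturbed kernel and let $\tilde\rho\propto\rho e^{-p}$. Since $p$ is bounded, Theorem 1 gives $\mathrm{TV}(\tilde\rho,\pi_h)\le C_d\gamma^{3/2}$. We show that $\tilde\rho$ is nearly invariant.

Let $X\sim\rho$, $\ Y_0=T(X)$ and $Y_\gamma=Y_0+\zeta$, where $\zeta\sim\mathcal N(0,2\gamma I_d)$ is independent of $X$. Regard $\mathbf g=\nabla f_\star(X)$ as a function of $Y_0$. It is the time average of $\nabla F_t$ along the flow line starting at $Y_0$. By (14), (15) and Lemma 3,
$$\mathbb E|\mathbf g|^2\le d,\qquad\mathbb E\|\nabla\mathbf g\|\le Cd,\qquad\mathbb E|\mathbf g-\nabla F_0(Y_0)|\le\gamma\sqrt d .\tag{19}$$

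Comparing the two Gaussian transition densities gives $(\tilde\rho P_p/\tilde\rho)(Y_\gamma)=\mathbb E[e^\Xi\mid Y_\gamma]$, where
$$\Xi=p(Y_\gamma)-p(X)-\tfrac12\zeta\cdot\nabla p(X)-\tfrac\gamma4|\nabla p(X)|^2,\qquad X=Y_\gamma-\zeta+\gamma\mathbf g .$$
We expand in the variables $(\zeta,\gamma\mathbf g,\gamma)$. With $\nabla p$ evaluated at $Y_\gamma$, Taylor's formula gives
$$e^\Xi-1=\nabla p\cdot\big(\tfrac12\zeta-\gamma\mathbf g\big)+\big(\tfrac18(\nabla p\cdot\zeta)^2-\tfrac\gamma4|\nabla p|^2\big)+\Xi_3+\Xi_4 .$$
Here $\Xi_3$ is a linear combination of $\zeta_i\zeta_j\zeta_k$, $\gamma\zeta_i\mathbf g_j$ and $\gamma\zeta_i$. Its coefficients are functions of $Y_\gamma$ bounded by $C_d\tau$. The remainder satisfies $|\Xi_4|\le C_d\tau e^{|\zeta|}(|\zeta|^4+\gamma^2|\mathbf g|^2+\gamma^2)$, so $\mathbb E|\Xi_4|\le C_d\tau\gamma^2$.

For a function $\varphi$ of $(Y_0,Y_\gamma)$, integration by parts in $Y_0$ gives
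$$\mathbb E[\zeta\varphi\mid Y_\gamma]=2\gamma\,\mathbb E[\varphi\nabla F_0(Y_0)-\nabla_{Y_0}\varphi\mid Y_\gamma].$$
We apply this with (19). Below, $O(\cdot)$ is meant in $L^1$, with constants $C_d$.

- With $\varphi=1$, we get $\mathbb E[\zeta\mid Y_\gamma]=O(\gamma)$ and $\mathbb E[\frac12\zeta-\gamma\mathbf g\mid Y_\gamma]=O(\gamma^2)$.
- With $\varphi=\mathbf g_j$ or $\varphi=\partial_jF_0$, we get $\mathbb E[\zeta\varphi\mid Y_\gamma]=O(\gamma)$.
- With $\varphi=\zeta_j$, we then get $\mathbb E[\zeta\zeta^\top\mid Y_\gamma]=2\gamma I_d+O(\gamma^2)$.
- With $\varphi=\zeta_j\zeta_k$, we get $\mathbb E[\zeta_i\zeta_j\zeta_k\mid Y_\gamma]=O(\gamma^2)$.

Therefore $\mathrm{TV}(\tilde\rho P_p,\tilde\rho)\le C_d\tau\gamma^2$, and $\mathrm{TV}(\tilde\rho P_p^n,\tilde\rho)\le C_dn\tau\gamma^2$. As in the proof of Theorem 1, $\tilde\rho P_p^n$ is within $C_d\gamma^{-1/2}e^{-n\gamma/10}$ of the stationary law in total variation. Take $n=\lceil20\gamma^{-1}\log(1/\gamma)\rceil$. ∎

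### 6.5 Proof of Theorem 2

In this subsection we write $f,\pi,L$ for $f_h,\pi_h,L_h$. Let $P$ be the kernel of $(y_k)$, and let $T(y)=y-\gamma\nabla f(y)$. Let $n=N$ in cases (a) and (b), and $n=N^+$ in case (c). We may assume that $n<\infty$, and in case (a) that $n\le1/\epsilon$.

The argument shows that a small bias forces both the drift and the noise to be small compared with the radius of $\pi$. The chain then cannot move far enough to mix quickly.

**The stationary chain.** A Feller chain whose mass does not escape every compact set has an invariant probability $\rho$ [MT09, Theorem 12.1.2]. This applies here because $n<\infty$. The transition density is positive, so Doob's theorem [KS15] gives convergence to $\rho$ in total variation from every start. Thus $\mathrm{TV}(\rho,\pi)\le\epsilon$. In case (c), lower semicontinuity also gives $\mathrm{KL}(\rho|\pi)\le\epsilon$. From now on, $y_0\sim\rho$.

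We will use the following fact:
$$\text{if }\chi\ge0\text{ and }P\chi-\chi\text{ is bounded above, then }\rho(P\chi-\chi)\ge0.\tag{20}$$
Indeed, invariance and concavity give $\rho((P\chi)\wedge k-\chi\wedge k)\ge0$, and Fatou's lemma applies as $k\to\infty$.

Smoothness and integrability imply that $f\to\infty$ at infinity, so we normalize $\min f=0$. The standard consequences of smoothness are
$$|\nabla f|^2\le2Lf,\quad f\circ T\le f-\tfrac\gamma2|\nabla f|^2,\quad Pf\le f\circ T+\gamma Ld,\quad\pi(|\nabla f|^2)\le Ld .\tag{21}$$
By (20), $\rho(|\nabla f|^2)\le2Ld$. In particular, $y_1-y_0$ is integrable. Truncation and dominated convergence then give $\rho(P\psi-\psi)=0$ for every Lipschitz $\psi\ge0$.

**Lemma 4.** For every Borel set $A$ and Borel map $\Phi:\mathbb R^d\to\mathbb R^d$,
$$\mathbb E\big[1_A(y_0)\,(|\Phi(y_n)-\Phi(y_0)|\wedge1)\big]\ge\int_A\int\big(1-e^{-|\Phi(x)-\Phi(y)|^2/2}\big)\pi(dy)\pi(dx)-33\epsilon .$$

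*Proof.* Let $|\varphi_1|,|\varphi_2|\le1$. Both $\pi$ and the law proportional to $(3+\varphi_1)\pi$ are at most $2\pi$. Applying the definition of $n$ to each gives $|\pi(\varphi_1P^n\varphi_2)-\pi(\varphi_1)\pi(\varphi_2)|\le14\epsilon$. Hence
$$|\mathbb E[\varphi_1(y_0)\varphi_2(y_n)]-\pi(\varphi_1)\pi(\varphi_2)|\le16\epsilon .$$
Now write $e^{-|z-z'|^2/2}=\mathbb E_\xi[\cos(\xi\cdot z)\cos(\xi\cdot z')+\sin(\xi\cdot z)\sin(\xi\cdot z')]$, and apply this estimate to both products. The claim follows from $\rho(A)\ge\pi(A)-\epsilon$ and $1-e^{-x^2/2}\le x\wedge1$. ∎

**A test function.** In case (b), let $R$ be the median of $|y|$ under $\pi$. In cases (a) and (c), let $R$ be the least radius of a ball of $\pi$-mass $1/2$, and translate this ball to the origin. Define
$$w(y)=\sqrt{1+|y|^2/R^2},\qquad\psi=R^2w,\qquad\psi_t=e^{t\Delta}\psi .$$
Then $|\nabla\psi|\le R$ and $w^{-3}I_d\preceq\nabla^2\psi\preceq I_d$. Since $d\ge3$,
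$$-R^2\Delta^2\psi=(d-1)(d-3)w^{-3}+6(d-3)w^{-5}+15w^{-7}\ge d^2w^{-7}.$$
From $cd\le\pi(\Delta\psi)=\pi(\nabla f\cdot\nabla\psi)\le R\sqrt{Ld}$, we get
$$\gamma d\le d/L\le CR^2.\tag{22}$$
Consequently, $\nabla^2\psi_t\succeq cI_d$ and $-\Delta^2\psi_t\ge cd^2/R^2$ on $\{|y|\le3R\}$, for all $t\le\gamma$.

Since $P\psi=\psi_\gamma\circ T$, we have the identity $P\psi-\psi=Q-\gamma S$, where
$$S=\nabla f\cdot\nabla\psi_\gamma-\Delta\psi_\gamma,\qquad Q=\big(\psi_\gamma\circ T-\psi_\gamma+\gamma\nabla f\cdot\nabla\psi_\gamma\big)-\int_0^\gamma t\,\Delta^2\psi_t\,dt .$$
Both terms of $Q$ are nonnegative, the first by convexity. The preceding bounds give
$$Q\ge c\Big((\gamma|\nabla f|\wedge R)^2+\frac{\gamma^2d^2}{R^2}\Big)\quad\text{on }\{|y|\le2R\}.\tag{23}$$

Integration by parts gives $\pi(S)=0$. For $|\lambda|\le1/2$, the map $y\mapsto y-\lambda\nabla\psi_\gamma(y)$ is a diffeomorphism. Make this change of variables in $\int e^{-f}$. Smoothness, and $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, yield
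$$\pi(e^{\lambda S})\le\exp\big(\lambda^2(LR^2/2+d)\big).$$
By (22), we can fix $\sigma=CR\sqrt L\ge25R\sqrt L$ such that $\pi(e^{\pm S/\sigma})\le e$.

Put $\Lambda=\sigma\log(1/\epsilon)$, and let $\bar S$ be $S$ truncated to $[-\Lambda,\Lambda]$. Then $\pi(S>\Lambda)\le e\epsilon$ and $\pi(|S-\bar S|)\le C\sigma\epsilon$. As $\mathrm{TV}(\rho,\pi)\le\epsilon$,
$$\rho(S>\Lambda)\le4\epsilon,\qquad\rho(\bar S)\le C\Lambda\epsilon .\tag{24}$$

Closeness in total variation does not control the truncated part of $S$ under $\rho$. The next two lemmas deal with it.

**Lemma 5.** In case (a), $\rho((S-\Lambda)_+)\le C\sqrt d\,\Lambda\epsilon$. In case (c), $\rho((S-\Lambda)_+)\le C\Lambda\epsilon$.

*Proof.* In case (c), the variational formula for KL gives
$$\rho((S-\Lambda)_+)/\sigma\le\mathrm{KL}(\rho|\pi)+\log\big(1+\epsilon\,\pi(e^{S/\sigma})\big)\le C\epsilon .$$

In case (a), we have $\mathbb E|y_n-y_0|\le n\gamma\sqrt{2Ld}+\sqrt{2n\gamma d}\le3\epsilon^{-1}\sqrt{d/L}$. Apply Lemma 4 with $A=\mathbb R^d$ and $\Phi(y)=y/R'$, where $R'=3\epsilon^{-2}\sqrt{d/L}$. It shows that some ball of radius $R'$ has $\pi$-mass at least $1-C\epsilon$. This ball has volume at most $(CR'^2/d)^{d/2}$, whereas $\int e^{-f}\ge(c/L)^{d/2}$. Hence, for $\lambda=Cd\log(1/\epsilon)$,
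$$\rho(f>\lambda)\le C\epsilon+e^{-\lambda}(C\epsilon^{-2})^d\le C\epsilon .$$

Define $\chi(y)=\int_0^{f(y)}\big((x/\lambda-1)_+\wedge1\big)\,dx$. By (21), $\nabla\chi$ is $5L$-Lipschitz. As a function of $f$, $\chi$ is convex, vanishes at zero, and is at least $f/2$ when $f\ge3\lambda$. Therefore
$$\chi\circ T-\chi\le-\tfrac\gamma4|\nabla f|^21_{\{f>3\lambda\}}.$$
Expand $\chi(y_1)$ to first order around $T(y_0)$. The linear term has conditional mean zero. The remainder is at most $5\gamma L|\xi_1|^2$, and it vanishes unless $f(y_0)>\lambda$ or $f(y_1)>\lambda$. This event has probability at most $C\epsilon$, so the remainder has mean at most $C\gamma L\epsilon(d+\log(1/\epsilon))$.

By (20), $\rho(|\nabla f|^21_{\{f>3\lambda\}})\le CL\lambda\epsilon$. On $\{f\le3\lambda\}$ we have $|\nabla f|^2\le6L\lambda$. Since $S\le R|\nabla f|$, Cauchy–Schwarz and (24) give
$$\rho(S1_{\{S>\Lambda\}})\le CR\epsilon\sqrt{L\lambda}\le C\sqrt d\,\Lambda\epsilon.\qquad∎$$

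In case (b), the radii $r_k=|y_k|$ form a Markov chain. Its mean inward step is $D(r)=r-M(T(r))$. Here $M$ is as in (18), and $T(r)=r-\gamma f'(r)\ge(1-\gamma L)r\ge0$.

**Lemma 6.** In case (b), $\rho\big(\exp(D_+/(25\gamma\sqrt L))\big)\le C$.

*Proof.* Since $0\le M'\le1$ and $T'\ge1-\gamma L\ge0$, we have $D'\le1$ almost everywhere. We claim that $D'\le25\gamma L$ almost everywhere on $\{D>0\}$. It suffices to consider $\gamma L\le1/2$.

The Gaussian Poincaré inequality gives $M(T)^2\ge T^2+2\gamma(d-1)$. Also $r^2-T^2\le2\gamma Lr^2$. So $D>0$ implies $r^2\ge(d-1)/L$. With $Z=T\mathbf e+\sqrt{2\gamma}\xi$,
$$1-M'(T)=\tfrac12\mathbb E\Big|\frac Z{|Z|}-\mathbf e\Big|^2\le\frac{4\gamma d}{T^2}\le\frac{16\gamma d}{r^2}\le24\gamma L .$$
The claim follows from $D'\le1-M'(T)+\gamma L$.

Let $\Omega=\exp(D_+/(25\gamma\sqrt L))$. By the claim, $\Omega(r)e^{-\sqrt Lr}$ is nonincreasing. Hence, for all $r,r'\ge0$,
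$$\int_r^{r'}\Omega\le\Omega(r)\,\frac{e^{\sqrt L(r'-r)}-1}{\sqrt L}.$$
Put $\chi(r)=\int_0^r(\Omega-1)$ and $r^*=r+D_-(r)$. Because $D'\le1$, we have $\chi(r^*)=\chi(r)$ and $\Omega(r^*)=\Omega(r)$. Given $r_0=r$, the variable $|y_1|-r^*$ has mean $-D_+(r)$ and is a $\sqrt{2\gamma}$-Lipschitz function of $\xi_1$.

Apply the last display at $r^*$, and use Gaussian concentration. With $z=D_+/(\gamma\sqrt L)$,
$$P\chi-\chi\le\gamma\sqrt L\,\Big(e^{z/25}\,\frac{e^{-\gamma L(z-1)}-1}{\gamma L}+z\Big)\le\gamma\sqrt L\,\big(C-\tfrac14e^{z/25}\big).$$
The second inequality holds because the fraction is always at most $2$, and is at most $-1/2$ for $z\ge2$. Now apply (20). ∎

*Proof of Theorem 2.* Set $\eta=\gamma\sqrt L\,\bar\epsilon/R$ in cases (b) and (c), and $\eta=\gamma\sqrt{Ld}\,\bar\epsilon/R$ in case (a). Let $E=\{S\le\Lambda\}$ in case (b), and $E=\mathbb R^d$ otherwise.

*Step 1: the drift and the noise are small.* We first show that $\rho(Q1_E)\le CR^2\eta$. In cases (a) and (c), this follows from $\rho(Q)=\gamma\rho(S)$, (24) and Lemma 5.

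In case (b), Jensen's inequality gives $\psi-P\psi\le RD_+$. Considering $E$ and its complement separately,
$$Q1_E\le\gamma\bar S+(RD_+-\gamma\Lambda)_++(P\psi-\psi).$$
Lemma 6 gives $\rho((RD_+-\gamma\Lambda)_+)\le C\gamma\Lambda\epsilon$, and the bound follows from (24).

Since $\rho(E\cap\{|y|\le R\})\ge1/4$, inequality (23) now implies
$$\frac{\gamma d}{R^2}\le C\sqrt\eta,\qquad\rho\big((\gamma|\nabla f|\wedge R)\,1_{E\cap\{|y|\le2R\}}\big)\le CR\sqrt\eta .\tag{25}$$
Put $\delta=n\sqrt\eta$. We next prove that $\delta\ge c$.

*Step 2: displacement in cases (a) and (c).* Every ball of radius $R$ has $\pi$-mass at most $1/2$. Lemma 4, with $A=\{|y|\le R\}$ and $\Phi(y)=y/R$, gives
$$\mathbb E[1_A(y_0)(|y_n-y_0|\wedge R)]\ge\big(\tfrac14(1-e^{-1/2})-33\epsilon\big)R\ge R/20 .$$
Define
$$\Gamma=\sum_{k<n}(\gamma|\nabla f(y_k)|\wedge R)1_{\{|y_k|\le2R\}}+\sqrt{2\gamma}\max_{k\le n}|\xi_1+\dots+\xi_k| .$$
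If $y_0\in A$ and $\Gamma<R$, induction shows that $|y_k-y_0|\le\Gamma$ for all $k\le n$. So the expectation above is at most $\mathbb E\Gamma$. By (25) and Doob's inequality, $\mathbb E\Gamma\le CR(\delta+\sqrt\delta)$. Thus $\delta\ge c$.

*Step 3: displacement in case (b).* Let $\Theta_k=y_k/|y_k|$. For independent uniform directions $\Theta,\Theta'$, we have $\mathbb Ee^{-|\Theta-\Theta'|^2/2}\le e^{-1}\cosh1<0.57$. Lemma 4 therefore gives
$$\mathbb E\big[1_{\{r_0\ge R\}}(|\Theta_n-\Theta_0|\wedge1)\big]\ge1/20 .\tag{26}$$

Let $\mathcal G=\{\min_{k\le n}r_k\ge R/2\}$. Let $\mathcal M_k$ be the martingale that starts at zero and has increments $r_{k+1}-r_k+D(r_k)$. These have conditional variance at most $2\gamma$. On $\{r_0\ge R\}\setminus\mathcal G$, follow the chain from its last visit to $[R,\infty)$ before it first falls below $R/2$. This gives
$$\frac R2\le\max_{k<n}D_+(r_k)+\sum_{k<n}D_+(r_k)1_{\{r_k\le R\}}+2\max_{k\le n}|\mathcal M_k| .$$
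By Lemma 6 and Doob's inequality, the first and third terms have mean at most $C\sqrt{n\gamma}\le CR\sqrt\delta$.

For the sum, note that $D_+\le\gamma|\nabla f|\wedge r$, so (25) applies on $E$. Off $E$,
$$\rho(D_+1_{E^c})\le R^{-1}\big(\gamma\Lambda\,\rho(E^c)+\rho((RD_+-\gamma\Lambda)_+)\big)\le CR\eta\le CR\sqrt\eta ,$$
since $\eta\le C$ by (22). Markov's inequality gives $\mathbb P(\{r_0\ge R\}\setminus\mathcal G)\le C(\delta+\sqrt\delta)$.

Conditionally on $r_0,\dots,r_n$, the directions form a Markov chain with rotation-invariant kernels. The conditional mean of $\Theta_0\cdot\Theta_n$ is therefore the product of the conditional means $\kappa_k$ of $\Theta_k\cdot\Theta_{k+1}$. We have $1-\prod\kappa_k\le\sum(1-\kappa_k)$. Since $T\ge0$, we also have $|\Theta_{k+1}-\Theta_k|\le2\sqrt{2\gamma}|\xi_{k+1}|/r_{k+1}$. Hence
$$\mathbb E[|\Theta_n-\Theta_0|^21_{\mathcal G}]\le\sum_{k<n}\mathbb E[|\Theta_{k+1}-\Theta_k|^21_{\mathcal G}]\le\frac{32n\gamma d}{R^2}\le C\delta .$$
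Comparison with (26) again gives $\delta\ge c$.

*Step 4: conclusion.* We have shown that $n\ge c\eta^{-1/2}$. In cases (b) and (c), the first bound in (25) gives
$$\eta=\bar\epsilon\sqrt{\frac{\gamma L}d}\cdot\frac{\sqrt{\gamma d}}R\le C\bar\epsilon\sqrt{\frac{\gamma L}d}\,\eta^{1/4},\qquad\eta=\frac{\bar\epsilon R\sqrt L}d\cdot\frac{\gamma d}{R^2}\le C\frac{\bar\epsilon R\sqrt L}d\,\eta^{1/2}.$$
The first inequality yields $\eta^{1/2}\le C(\gamma L\bar\epsilon^2/d)^{1/3}$. The Poincaré and Markov inequalities give $R^2\le2dC_{h,\mathrm P}$, so the second yields $\eta^{1/2}\le C\bar\epsilon\sqrt{LC_{h,\mathrm P}/d}$. This proves (b) and (c).

In case (a), the first inequality has an extra factor $\sqrt d$. It yields $\eta^{1/2}\le C\bar\epsilon^{2/3}$, which proves (a). ∎

### 6.6 Proof of Corollary 1

The lower bounds follow from Theorem 2 and $\gamma L_h\le1$. For the upper bounds in parts 1 and 2, apply Theorem 1 with $\gamma=\ell^2=c\,\epsilon^{2/3}d^{-1/3}$.

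For part 3, take $\ell^2=C/K$ and $\gamma=c\,\epsilon\sqrt{K/d}$. The assumed range of $K$ ensures (2). Strong convexity gives $C_{h,\mathrm P}\le5$, so $L_hC_{h,\mathrm P}\le K$ for a suitable $C$. Both bias bounds are at most $\epsilon/2$ when $c$ is small. ∎
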